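# Minimax rates for heteroskedastic concurrent regression with Poisson covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the concurrent regression model $Y_i(t)=\sum_{j\le K}b_j(t)X_{i,j}(t)+\sigma(t,\mathbf X_i(t))\varepsilon_i(t)$, with $N$ i.i.d. curves observed continuously on $[0,1]$. The covariates are independent Poisson counting processes with Poisson initial values. The noise is independent of them and has an unknown law with bounded fourth moments. The function $\sigma$ is unknown, nonnegative, bounded and only measurable. We determine the order of the minimax squared $\mathbb L^2$-risk for a coefficient of known regularity $s$. It is $1/N$ for $s\le 1/2$. For $s>1/2$, it is $(\log\log N/\log N)^2/N$ if $\sigma$ has no positive lower bound, and $N^{-4s/(2s+1)}$ if it has one. The last rate becomes $N^{-3s/(s+1)}$ when the noise is restricted to Gaussian processes, which are therefore not least favourable. All these rates are faster than $N^{-2s/(2s+1)}$, which had been stated to be optimal for this model.

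*Keywords and phrases:* Continuous observation. Counting processes. Functional data. Heteroskedasticity. Minimax lower bound. Van Trees inequality.

## 1. INTRODUCTION

In ordinary linear regression, a variance that depends on the covariates typically changes the constant in the risk and leaves the rate alone (see Carroll (1982), [5]). Things are different when the response and the covariates are curves. Consider the model

$$Y_i(t)=\sum_{j=1}^K b_j(t)X_{i,j}(t)+\sigma(t,\mathbf X_i(t))\,\varepsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,N. \tag{1}$$

The pairs $(\mathbf X_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is a centered process with unit variance, independent of $\mathbf X_i=(X_{i,j})_{j\le K}$. The paths of $Y_i$ and $\mathbf X_i$ are observed, $K$ is fixed, and the functions $b_j$ and $\sigma$ are unknown.

Concurrent models are presented in Ramsay and Silverman (2005), [10], and a ridge estimator is studied in Manrique *et al.* (2018), [9]. Our starting point is Brunel, Comte and Duval (2024), [3], who study Model (1) for continuous covariates and for counting processes. They bound the risk of a least squares estimator by $CN^{-2s/(2s+1)}$, where $s$ is the smallest regularity of the $b_j$, and state that this rate is optimal.

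The optimality statement, in the version of June 2024, does not hold. Theorem 2 of [3] requires the covariance operator of the noise to have a bounded inverse, which is impossible for a trace-class operator on $\mathbb L^2$. Corollary 1 of [3] fails for $K=1$ and $X_{i,1}\equiv1$, where the mean of the $Y_i$ has risk $N^{-1}\int\sigma^2$. The order $1/N$ is familiar for densely observed curves: see Cai and Yuan (2011), [4], for the mean function, and Basu and Otto (2026), [2], for pointwise least squares in concurrent regression. We ask how far below $1/N$ one can go, and we answer for Poisson covariates.

When a covariate jumps, $\varepsilon_i$ does not. If $\sigma$ did not depend on $\mathbf x$, the jump of $Y_i$ would thus be an exact value of a coefficient. This idea underlies the jump regressions of Li, Todorov and Tauchen (2017), [8]. Irregular covariates also help in the model with a historical term of Kneip, Liebl and Otto (2026), [7]. In Model (1), however, the factor $\sigma(t,\mathbf X_i(t))$ jumps too, by an unknown amount, and this determines the rate. In scalar regression, Baby *et al.* (2023), [1], estimate a parametric noise factor in order to exploit nearly noiseless observations. Here $\sigma$ has no regularity at all, and we know of no earlier result giving the minimax rate in this setting.

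Under the assumptions of Section 2.1, and for a coefficient of regularity $s>1/2$, the contributions are the following.

1. If $\sigma$ is only bounded above, as in [3], the rate $1/N$ can be improved by the factor $(\log\log N/\log N)^2$, and by no more.
2. If $\sigma$ is also bounded away from zero, the minimax rate is $N^{-4s/(2s+1)}$. This is the rate of [3] with $N^2$ in place of $N$.
3. In the latter case, the minimax rate over Gaussian noises is $N^{-3s/(s+1)}$. Hence no lower bound built on Gaussian noise can be sharp for the full model.
4. The rate for $b_j$ does not depend on the regularity of the other coefficients.

The main work is in the lower bounds. Their difficulty is that a single jump can make the laws of the data under two coefficients mutually singular, so that $\sigma$ must be randomized at a very fine scale. Section 2 gives the assumptions and the estimators, Section 3 the results, and Section 4 the proofs.

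**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2([0,1])$, $\|Z\|_2=(\mathbb EZ^2)^{1/2}$ for a random variable $Z$, and $|A|$ for the Lebesgue measure of $A$. The positive constants $c,C$ may change from line to line. They depend only on the parameters $K,s,L,\kappa,\sigma_\pm,\lambda_\pm,\mu_j$ introduced below. We write $u_N\asymp v_N$ when $c\le u_N/v_N\le C$ for large $N$.

## 2. DEFINITION OF THE ESTIMATORS

### 2.1. Assumptions

$(\mathcal A_X)$ The coordinates of $\mathbf X_1$ are independent. For each $j$, $X_{1,j}(0)$ is a Poisson variable with mean $\mu_j>0$. The process $X_{1,j}-X_{1,j}(0)$ is a Poisson process independent of $X_{1,j}(0)$, with intensity $\lambda_j(t)\in[\lambda_-,\lambda_+]\subset(0,\infty)$. When $K=1$, the initial value may also be one plus a Poisson variable.

$(\mathcal A_\sigma)$ The function $\sigma:[0,1]\times\mathbb N^K\to[\sigma_-,\sigma_+]$ is measurable, where $0\le\sigma_-<\sigma_+<\infty$ are given.

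$(\mathcal A_\varepsilon)$ The process $\varepsilon_1$ is jointly measurable. For all $t$, $\mathbb E\varepsilon_1(t)=0$, $\mathbb E\varepsilon_1^2(t)=1$ and $\mathbb E\varepsilon_1^4(t)\le\kappa$, where $\kappa\ge3$ is given.

Regularity is measured in the cosine basis $\varphi_1=1$, $\varphi_k(t)=\sqrt2\cos((k-1)\pi t)$ for $k\ge2$, by

$$W(s,L)=\Big\{b:\ \sum_{k\ge\ell}\langle b,\varphi_k\rangle^2\le L^2\ell^{-2s}\ \text{ for all }\ell\ge1\Big\}.$$

**Comments.**

- These are the regularity classes of [3], with the constant coefficient included in the constraint. In particular $\|b\|\le L$.
- The random initial values make $\Gamma(t)=\mathbb E[\mathbf X_1(t)\mathbf X_1(t)^T]$ uniformly invertible, as required in [3]. For $K=1$ and the shifted initial value, every assumption of [3] on the covariates holds, including the almost sure invertibility of the empirical version of $\Gamma(t)$.
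- The case $\sigma_-=0$ is the boundedness condition of [3], for a nonnegative $\sigma$.

### 2.2. Removing the noise at a jump

Fix $j$, and write $b=b_j$, $X_i=X_{i,j}$ and $\sigma_k(t)=\sigma(t,ke_j)$, where $e_j$ is the $j$th unit vector. Call a curve *eligible* if its other covariates vanish on $[0,1]$. Such a curve satisfies

$$Y_i(t)=b(t)X_i(t)+\sigma_{X_i(t)}(t)\varepsilon_i(t).$$

Form three disjoint groups of $n=\lfloor N/3\rfloor$ curves, and fix an integer $M\ge2$.

*First group.* For $1\le k\le M$, compute the unbiased empirical variance of $Y_i(t)$ over the eligible curves with $X_i\equiv k$. Let $\widehat\sigma_k(t)$ be its square root, truncated to $[\sigma_-,\sigma_+]$. If there are fewer than two such curves, set $\widehat\sigma_k=\sigma_+$. Define

$$D_k=(k+1)\sigma_k-k\sigma_{k+1},\qquad \widehat D_k=(k+1)\widehat\sigma_k-k\widehat\sigma_{k+1}.$$

Let $k(t)$ be the smallest maximizer of $|\widehat D_k(t)|$ over $1\le k<M$, and let

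$$A=\{t:\ |\widehat D_{k(t)}(t)|\ge\sigma_+/M\}.$$

The telescoping identity $\widehat\sigma_1=\widehat\sigma_M/M+\sum_{k=1}^{M-1}\widehat D_k/(k(k+1))$ gives

$$\widehat\sigma_1(t)<2\sigma_+/M\qquad\text{for } t\notin A. \tag{2}$$

*Second group.* Let $\overline b$ be the mean of the $Y_i$ over the eligible curves with $X_i\equiv1$, and $\overline b=0$ if there is none.

*Third group.* Let $T_i$ be the first jump time of $X_i$. Call the curve *usable* if it is eligible, $T_i\in A$ and $X_i(0)=k(T_i)$. For a usable curve, set $Y_i^\pm=\lim_{h\downarrow0}\int_0^1Y_i(T_i\pm hu)\,du$.

Since $T_i$ has a density and is independent of $\varepsilon_i$, it is almost surely a Lebesgue point of $b$ and of all the functions $\sigma_k\varepsilon_i$. So these limits exist. With $k=k(T_i)$ and all functions evaluated at $T_i$,

$$Y_i^-=kb+\sigma_k\varepsilon_i,\qquad Y_i^+=(k+1)b+\sigma_{k+1}\varepsilon_i.$$

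We can therefore compute

$$Z_i:=\frac{\widehat\sigma_kY_i^+-\widehat\sigma_{k+1}Y_i^-}{\widehat D_k}=b(T_i)+\Delta(T_i)\varepsilon_i(T_i), \tag{3}$$

$$R_i:=|kY_i^+-(k+1)Y_i^-|=|D_k(T_i)\,\varepsilon_i(T_i)|, \tag{4}$$

where, for $t\in A$ and $k=k(t)$, $\Delta(t)=(\widehat\sigma_k\sigma_{k+1}-\widehat\sigma_{k+1}\sigma_k)(t)/\widehat D_k(t)$. Equation (3) is a regression model whose noise level is the estimation error on $\sigma$.

### 2.3. Local polynomial estimators

Fix integers $m,d\ge1$ and cut $[0,1]$ into $m$ equal *blocks*. Cut each block $I$ into $2d-1$ equal intervals, and denote those of odd rank by $I_1,\dots,I_d$. The block is *rich* if $|A\cap I_q|\ge|I_q|/M^2$ for every $q$. It is *active* if, in addition, each $I_q$ contains a usable $T_i$.

On an active block, we retain some of the usable curves with $T_i\in I_q$:

- all of them, for the estimator $\widehat b$;
- only the one with the smallest $R_i$ (the first one in case of a tie), for the estimator $\widehat b^{\,G}$.

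The estimator on this block is the polynomial of degree less than $d$ whose average over the retained $T_i\in I_q$ equals the average of the corresponding $Z_i$, for each $q$. It exists and is unique by Lemma 2. On the other blocks, the estimator equals $\overline b$.

Finally, both estimators are projected on the ball $\{\|\cdot\|\le L\}$, which does not increase the loss. They use neither the law of the covariates nor that of the noise.

## 3. STUDY OF THE ESTIMATORS

### 3.1. Risk bounds

Set $\pi_M=\min_{1\le k\le M}\mathbb P(X_1(0)=k)$ and $\Lambda=M^2/\pi_M$.

**Theorem 1.** *Assume $(\mathcal A_X)$, $(\mathcal A_\sigma)$, $(\mathcal A_\varepsilon)$, $N\ge3$ and $b\in W(s,L)$ with $s>0$.*

*(a) We have $\mathbb E\|\overline b-b\|^2\le C/N$.*

*(b) If $\sigma_->0$, take $M=\lceil2\sigma_+/\sigma_-\rceil$ and $d=\lfloor s\rfloor+1$. Then, for all $m\ge1$,*

$$\mathbb E\|\widehat b-b\|^2\le C\Big(m^{-2s}+\frac m{N^2}\Big).$$

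*If moreover $\varepsilon_1$ is a Gaussian process, then*

$$\mathbb E\|\widehat b^{\,G}-b\|^2\le C\Big(m^{-2s}+\frac{m^2}{N^3}\Big).$$

*(c) If $s<1$, take $d=1$. Then, for all $m\ge1$ and $M\ge2$,*

$$\mathbb E\|\widehat b-b\|^2\le C\Lambda^4\Big(m^{-2s}+\frac m{N^2}\Big)+\frac C{NM^2}.$$

To read (b), note that a block contains about $J=N/m$ usable jumps, each with an error of order $|\varepsilon_i(T_i)|/\sqrt N$. Averaging gives the variance $1/(NJ)$. With Gaussian noise, the smallest $|\varepsilon_i(T_i)|$ is of order $1/J$ and can be located through (4), which gives $1/(NJ^2)$.

### 3.2. Upper and lower bounds on rates

Fix a law of the covariates satisfying $(\mathcal A_X)$, fix $L,s_1,\dots,s_K>0$, and write $s=s_j$. Define

$$\mathcal R_N=\inf_{\widetilde b}\ \sup\ \mathbb E\|\widetilde b-b_j\|^2 .$$

The infimum is over all estimators. The supremum is over $b_l\in W(s_l,L)$ for $l\le K$, over $\sigma$ satisfying $(\mathcal A_\sigma)$, and over noise laws satisfying $(\mathcal A_\varepsilon)$. Let $\mathcal R_N^G\le\mathcal R_N$ be the same quantity with the noise restricted to Gaussian processes.

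**Theorem 2.** *For $N$ large enough, the following bounds hold.*

*(a) If $s\ge1/2$, then $\mathcal R_N\ge cN^{-4s/(2s+1)}$ and $\mathcal R_N^G\ge cN^{-3s/(s+1)}$.*

*(b) If $\sigma_-=0$, then $\mathcal R_N^G\ge c\,(\log\log N/\log N)^2/N$.*

**Corollary 1.** *The minimax risks have the following exact orders.*

| | $\mathcal R_N\asymp$ | $\mathcal R_N^G\asymp$ |
|---|---|---|
| $s\le1/2$ | $N^{-1}$ | $N^{-1}$ |
| $s>1/2,\ \sigma_-=0$ | $N^{-1}\big(\frac{\log\log N}{\log N}\big)^2$ | $N^{-1}\big(\frac{\log\log N}{\log N}\big)^2$ |
| $s>1/2,\ \sigma_->0$ | $N^{-4s/(2s+1)}$ | $N^{-3s/(s+1)}$ |

**Comments.**

- The $\Gamma$-weighted norm of [3] is equivalent to the $\mathbb L^2$-norm. So the minimax risk for $(b_1,\dots,b_K)$ in that norm has the order of the largest of the $K$ individual risks.
- For each $N$, each lower bound uses a single noise law, which may be revealed to the statistician. This law is bounded or Gaussian, so stronger moment conditions would not change the rates.
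- The quantity $\log N/\log\log N$ is the order of the largest covariate value in the sample. When $\sigma_-=0$, the function $\sigma$ can be proportional to $x_j$ up to that level, and the noise then acts as a random coefficient.
- In Theorem 2(a), the least favourable $\sigma$ and noise law depend on $N$ and are discontinuous in $t$. We do not treat smooth $\sigma$, diffusion covariates, an intercept, discrete observations, or adaptation to $s$.

## 4. PROOFS

### 4.1. Proof of Theorem 1

#### 4.1.1. Preliminaries

Let $B$ be binomial with parameters $(n,p)$. Then $\mathbb E[1/(B+1)]\le(np)^{-1}$ and $\mathbb E[1/((B+1)(B+2))]\le(np)^{-2}$. Hence

$$\mathbb P(B=0)\le\mathbb E[(B\vee1)^{-\gamma}]\le6(np)^{-\gamma},\qquad\gamma\in\{1,2\}. \tag{5}$$

**Lemma 1.** *For all $t$ and $1\le k\le M$,*

$$\mathbb E(\widehat\sigma_k-\sigma_k)^2(t)\le\frac{C}{N\,\mathbb P(X_1(0)=k)},\qquad \mathbb E[\Delta^2\mathbf 1_A](t)\le\frac{C\Lambda^2}N,$$

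$$\mathbb E(\overline b-b)^2(t)\le\frac{C\sigma_1^2(t)}N+b^2(t)e^{-cN}.$$

*Proof.* A curve is eligible with $X_i\equiv k$ with probability at least $c\,\mathbb P(X_1(0)=k)$. Given $B\ge2$ such curves, the untruncated estimator is $\sigma_k\sqrt{\widehat v}$, where $\widehat v$ is the empirical variance of $B$ copies of $\varepsilon_1(t)$. Moreover

$$\mathbb E(\sqrt{\widehat v}-1)^2\le\mathbb E(\widehat v-1)^2\le(\kappa+1)/B.$$

For $B\le1$, the error is at most $\sigma_+$. So (5) gives the first bound.

On $A$, we have $\Delta^2\le2M^2\sum_{k\le M}(\widehat\sigma_k-\sigma_k)^2$, which gives the second bound. The third follows from (5), since $\overline b(t)$ is a mean of independent variables with expectation $b(t)$ and variance $\sigma_1^2(t)$, except when there is no curve to average. $\square$

Integrating the last bound proves (a).

**Lemma 2.** *Let $d=\lfloor s\rfloor+1$.*

*(i) For $b\in W(s,L)$, there is a function $b^*$, polynomial of degree less than $d$ on each block, with $\|b-b^*\|\le Cm^{-s}$.*

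*(ii) Let $\nu_q$ be a probability measure on $I_q$, for $q\le d$. Every polynomial $P$ of degree less than $d$ satisfies $\sup_I|P|\le C\max_q|\nu_q(P)|$. In particular, $P\mapsto(\nu_q(P))_{q\le d}$ is a bijection onto $\mathbb R^d$.*

*Proof.* (i) Let $g=\sum_{k\le m}\langle b,\varphi_k\rangle\varphi_k$, so that $\|b-g\|\le Lm^{-s}$. Summing over dyadic ranges of $k$ gives $\|g^{(d)}\|^2\le Cm^{2(d-s)}$. Take for $b^*$ the Taylor polynomial of $g$ at the left end of each block. Then $\|g-b^*\|\le m^{-d}\|g^{(d)}\|$.

(ii) By the intermediate value theorem, $\nu_q(P)=P(t_q)$ for some $t_q\in I_q$. The points $t_q$ are at least $|I|/(2d-1)$ apart, and Lagrange's formula concludes. $\square$

Consider an active block. Let $\nu_q$ be the empirical measure of the retained $T_i\in I_q$, and let $\xi_q$ be the average of the corresponding $\Delta(T_i)\varepsilon_i(T_i)$. Let $\widetilde b$ denote either estimator before the final projection. By (3), $\nu_q(\widetilde b-b^*)=\nu_q(b-b^*)+\xi_q$. Lemma 2 then yields

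$$\int_I(\widetilde b-b)^2\le2\int_I(b-b^*)^2+\frac Cm\sum_{q=1}^d\Big[\nu_q\big((b-b^*)^2\big)+\xi_q^2\Big]. \tag{6}$$

Let $\mathbb E_1$ be the expectation given the first group. Under it, the time $T_i$, restricted to the event that curve $i$ is usable, has the sub-probability density

$$f(t)=\mathbb P(\text{eligible})\,\mathbf 1_A(t)\,\mathbb P(X_1(0)=k)\big|_{k=k(t)}\,\lambda_j(t)e^{-\int_0^t\lambda_j}.$$

Thus $c\pi_M\mathbf 1_A\le f\le\lambda_+\mathbf 1_A$. On a rich block, $p_q=\int_{I_q}f\ge c/(\Lambda m)$.

The number $B_q$ of usable $T_i\in I_q$ is binomial with parameters $(n,p_q)$. Given $B_q$, these times are i.i.d. with density $f/p_q\le C\Lambda m\mathbf 1_A$ on $I_q$. Given the times, the variables $\varepsilon_i(T_i)$ are independent and centered, with unit variance.

#### 4.1.2. The estimator $\widehat b$

For a rich block, the preceding description and (5) give

$$\frac1m\mathbb E_1\Big[\nu_q\big((b-b^*)^2\big)\mathbf 1_{B_q\ge1}\Big]\le C\Lambda\int_{I_q}(b-b^*)^2,$$

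$$\frac1m\mathbb E_1\big[\xi_q^2\mathbf 1_{B_q\ge1}\big]\le C\Lambda^2\frac mN\int_{I_q\cap A}\Delta^2.$$

A rich block is inactive with conditional probability at most $C\Lambda m/N$, and $\overline b$ is independent of the first and third groups. By (6), part (a) and Lemmas 1 and 2, the rich blocks contribute at most $C\Lambda^4(m^{-2s}+m/N^2)$ to the risk.

In case (b), $\Lambda$ is a constant. Since $\widehat\sigma_1\ge\sigma_-\ge2\sigma_+/M$, (2) shows that $A=[0,1]$. All blocks are then rich, and the bound on $\widehat b$ follows.

In case (c), $I_1=I$. Let $\Omega$ be the union of the blocks that are not rich, so that $|A\cap\Omega|\le M^{-2}$. By (2),

$$\int_\Omega\sigma_1^2\le\frac{\sigma_+^2}{M^2}+\frac{8\sigma_+^2}{M^2}+2\|\widehat\sigma_1-\sigma_1\|^2.$$

As $\Omega$ is independent of $\overline b$, Lemma 1 gives $\mathbb E\int_\Omega(\overline b-b)^2\le C/(NM^2)+C/N^2$. This proves (c).

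#### 4.1.3. The estimator $\widehat b^{\,G}$

Again $M$ is a constant and $A=[0,1]$. Set

$$A'=\{t:|D_{k(t)}(t)|<\sigma_+/(2M)\},\qquad \zeta(t)=|D_{k(t)}(t)|\vee\frac{\sigma_+}{2M}.$$

Then $c\le\zeta\le C$. If $t\in A'$, some $|\widehat\sigma_k-\sigma_k|(t)$ exceeds $\sigma_+/(4M^2)$. Binomial and chi-square tail bounds show that this has probability at most $Ce^{-cN}$.

So, outside an event of probability at most $CNe^{-cN}$, no usable $T_i$ lies in $A'$, and $R_i=\zeta(T_i)|\varepsilon_i(T_i)|$ for all usable curves. The loss is at most $4L^2$. It therefore suffices to study the estimator that selects by $\zeta(T_i)|\varepsilon_i(T_i)|$.

Condition on the first group and on $B_q=B\ge1$. The $\varepsilon_i(T_i)$ are standard Gaussian and independent of the times. Recall that a standard Gaussian variable $G$ satisfies $\mathbb P(|G|\ge x)\le e^{-x/2}$. Hence the selected pair $(T_i,|\varepsilon_i(T_i)|)$ has a density on $I_q\times\mathbb R_+$ bounded, at $(t,x)$, by

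$$B\cdot Cm\,e^{-x^2/2}\;\mathbb P(|G|\ge cx)^{B-1}\le CmBe^{-cBx}.$$

The conditional expectations of $m^{-1}\nu_q((b-b^*)^2)$ and $m^{-1}\xi_q^2$ are thus at most $C\int_{I_q}(b-b^*)^2$ and $CB^{-2}\int_{I_q}\Delta^2$, respectively.

By (5) with $\gamma=2$, both $\mathbb E_1[(B_q\vee1)^{-2}]$ and the conditional probability that the block is inactive are at most $Cm^2/N^2$. Summing (6) over the blocks, and using part (a) and Lemmas 1 and 2, gives the bound $C(m^{-2s}+m^2/N^3)$. $\square$

### 4.2. Proof of Theorem 2(a)

We take $b_l=0$ for $l\ne j$, and let $\sigma$ depend only on $(t,x_j)$. Raising $\sigma_-$ shrinks the model, so we may assume $\sigma_->0$. The two bounds are proved together, with $\gamma=1$ for $\mathcal R_N$ and $\gamma=2$ for $\mathcal R_N^G$. Set

$$m=\lceil N^{(1+\gamma)/(2s+\gamma)}\rceil\le N,\qquad J=N/m,\qquad\delta=N^{-1/2}.$$

The idea is to let $\sigma$ fluctuate by $\delta$, which is the accuracy to which $N$ curves can estimate it. The fluctuations take place on cells so short that each contains at most one jump. A change of $b$ can then be absorbed by a change of $\sigma$ and of the noise. Nuisance priors whose cells isolate the design points are also used in variance estimation, see Shen *et al.* (2020), [11].

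#### 4.2.1. A van Trees inequality

We use the following variant of the van Trees inequality (see Gill and Levit (1995), [6]). It does not involve the density of the observation.

**Lemma 3.** *Let $(\theta,z)$ be a random vector with density $p$ and independent coordinates. Suppose that each coordinate is Gaussian, or has a compactly supported $C^1$ density with finite Fisher information. Let $y=y(\theta,z)$ be a smooth vector-valued map, and let $\chi$ be a smooth $[0,1]$-valued function with bounded gradient.*

*Let $\mathcal D=\partial_\theta+\sum_\alpha\dot z_\alpha\partial_{z_\alpha}$ be a vector field that is smooth and satisfies $\mathcal Dy=0$ in a neighbourhood of $\operatorname{supp}\chi$. Suppose that the $\dot z_\alpha$ and their first derivatives grow at most polynomially on $\operatorname{supp}\chi\cap\operatorname{supp}p$. Then, with $S=\operatorname{div}(p\mathcal D)/p$, every measurable $\widehat\theta$ satisfies*

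$$\mathbb E(\widehat\theta(y)-\theta)^2\ge\frac{(\mathbb E\chi^2)^2}{\|\chi S+2\mathcal D\chi\|_2^2}.$$

*Proof.* Smooth compactly supported functions are dense in $\mathbb L^2$ of the law of $y$, so we may assume that $\widehat\theta$ is such a function. The divergence of $(\widehat\theta(y)-\theta)\chi^2p\,\mathcal D$ integrates to zero, and $\mathcal D(\widehat\theta(y)-\theta)=-1$. Therefore

$$\mathbb E\chi^2=\mathbb E\big[(\widehat\theta(y)-\theta)\,\chi\,(\chi S+2\mathcal D\chi)\big].$$

The Cauchy–Schwarz inequality concludes. $\square$

Below, $p_0(x)=\cos^2(\pi x/2)\mathbf 1_{|x|\le1}$. This is a $C^1$ density with Fisher information $\pi^2$.

#### 4.2.2. The prior and the noise law

*The coefficient.* Let $\psi:\mathbb R\to[0,1]$ be smooth, positive on $(0,1)$ and zero elsewhere. For a block $I$ with left end $t_I$, set $\psi_I(t)=\psi(m(t-t_I))$. Take

$$b=\sum_I\theta_I\psi_I,$$

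where the $\theta_I/a$ are i.i.d. with density $p_0$, and $a=c_1m^{-s}$.

With $d=\lfloor s\rfloor+1$, we have $\|b\|\le a$ and $\|b^{(d)}\|\le Cam^d$. All derivatives of $b$ vanish at $0$ and $1$, so integration by parts gives

$$\sum_{k\ge\ell}\langle b,\varphi_k\rangle^2\le Ca^2\min\{1,(m/\ell)^{2d}\}\le Ca^2(m/\ell)^{2s}.$$

Hence $b\in W(s,L)$ for $c_1$ small enough.

*Cells and layers.* Cut each block into $\lceil J\rceil$ equal *coarse cells* $H$, so that $|H|\le1/N$. Cut each coarse cell into $N'=\lceil2\lambda_+^2N\rceil$ equal *fine cells* $F$. Write $H(F)$ for the coarse cell containing $F$.

Set $\rho=(\sigma_-/\sigma_+)^{1/3}\in(0,1)$ and $\sigma_*=\rho\sigma_+$. For $t$ in the interior of $I$, write

$$\psi_I(t)=\rho^{r(t)}w(t),\qquad r(t)\in\mathbb N,\quad w(t)\in(\rho,1].$$

We call $r(t)$ the *layer* of $t$.

*The noise and the function $\sigma$.* Take variables $U^{(r)}_{i,H}$, $V^{(r)}_{i,F}$ and $W^{(r)}_{k,F}$, for $r,k\ge0$ and $i\le N$. They are mutually independent, and independent of the $\theta_I$ and of the covariates. The $W$'s have density $p_0$. The laws of $U$ and $V$ depend on $\gamma$:

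- If $\gamma=2$, then $U$ and $V$ are $\mathcal N(0,1/2)$.
- If $\gamma=1$, then $U=\pm(3+\xi)/v_0$ and $V=\xi'/v_0$. Here the sign is uniform, $\xi$ and $\xi'$ have density $p_0$, all three are independent, and $v_0\ge3$ is such that $U+V$ has unit variance. Then $1/v_0\le|U+V|\le5/3$, so $\mathbb E(U+V)^4<3$.

Set $\varepsilon^{(r)}_{i,F}=U^{(r)}_{i,H(F)}+V^{(r)}_{i,F}$. For $t\in F$ in the interior of a block, and $x_j=k$, define

$$\varepsilon_i(t)=\varepsilon^{(r(t))}_{i,F},\qquad\sigma(t,\mathbf x)=\sigma_*\,w(t)\exp\big(\delta W^{(r(t))}_{k,F}\big).$$

At the ends of the blocks, where $b=0$, take $\sigma=\sigma_*$ and fresh independent copies of $U+V$.

The noise satisfies $(\mathcal A_\varepsilon)$, and it is a Gaussian process when $\gamma=2$. Every realization of $\sigma$ satisfies $(\mathcal A_\sigma)$ as soon as $e^\delta\le1/\rho$. The minimax risk is therefore at least the Bayes risk for this prior on $(b,\sigma)$.

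*Reduction to one block.* For an estimator $\widetilde b$, set $\widehat\theta_I=\langle\widetilde b,\psi_I\rangle/\|\psi_I\|^2$. Then

$$\|\widetilde b-b\|^2\ge\frac{\|\psi\|^2}m\sum_I(\widehat\theta_I-\theta_I)^2. \tag{7}$$

Given the covariates, the blocks are independent. So the posterior law of $\theta=\theta_I$ depends only on the data in $I$.

From now on, all cells lie in $I$. For $t\in F$ in the interior of $I$, we have $Y_i(t)=\sigma_*w(t)\,y^{(r(t))}_{i,X_i(t),F}$, where

$$y^{(r)}_{i,k,F}=\frac{\rho^r}{\sigma_*}\,\theta k+\exp\big(\delta W^{(r)}_{k,F}\big)\,\varepsilon^{(r)}_{i,F}. \tag{8}$$

We reveal the variables (8) for all $r$, and for all $(i,k,F)$ such that $X_i$ takes the value $k$ on $F$. This can only decrease the Bayes risk. By martingale convergence, it suffices to bound the Bayes risk given the layers $r\le r_0$, uniformly in $r_0$.

#### 4.2.3. A good event for the covariates

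Let $x_{i,F}$ and $x_{i,H}$ be the values of $X_i$ at the left ends of $F$ and $H$. Define

$$\mathcal I=\sum_{i,H}x_{i,H}^2+\sum_{i,F}\Big\{(x_{i,F}-x_{i,H(F)})^2+\frac{x_{i,F}^2}N\Big\},\qquad \mathcal J=\sum_i\ \sum_{t\in I:\ X_i\text{ jumps at }t}X_i(t)^2.$$

There are at most $2J$ coarse cells and at most $CNJ$ fine cells. Also $\mathbb E(x_{i,F}-x_{i,H(F)})^2\le C/N$. Hence $\mathbb E\mathcal I\le CNJ$ and $\mathbb E\mathcal J\le CJ$.

The jumps of $X_1,\dots,X_N$ together form a Poisson process with intensity at most $N\lambda_+$, and $|F|\le1/(NN')$. So the probability that some fine cell contains two jumps is at most

$$\lceil J\rceil N'\cdot\frac12\Big(\frac{\lambda_+}{N'}\Big)^2\le\frac14.$$

By Markov's inequality, there is a constant $C_0$ such that, with probability at least $1/2$,

$$\text{each fine cell contains at most one jump},\qquad\mathcal I\le C_0NJ,\qquad\mathcal J\le C_0J. \tag{9}$$

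We now condition on covariates satisfying (9). If $F$ contains a jump, we call it a *jump cell*. We denote by $i_F$ the curve that jumps there, from $k_F-1$ to $k_F$. Thus $\mathcal J=\sum_Fk_F^2$, and there are at most $C_0J$ jump cells.

#### 4.2.4. A vector field that leaves the data unchanged

Fix a layer and drop the index $r$. Set $g_{k,F}=ke^{-\delta W_{k,F}}$. For a jump cell, set

$$\eta_F=\frac{g_{k_F,F}-g_{k_F-1,F}}{\varepsilon_{i_F,F}}.$$

Define a vector field $\mathcal V$ on the variables of this layer by

$$\dot U_{i,H}=-x_{i,H},\qquad \dot W_{k,F}=-\delta^{-1}\eta_F\mathbf 1_{k=k_F},$$

$$\dot V_{i,F}=x_{i,H(F)}-g_{x_{i,F},F}+\eta_F\,\varepsilon_{i,F}\mathbf 1_{x_{i,F}=k_F}.$$

The terms containing $\eta_F$ are absent if $F$ has no jump. We claim that, whenever $X_i$ takes the value $k$ on $F$,

$$\mathcal V\big(e^{\delta W_{k,F}}\varepsilon_{i,F}\big)=-k,\qquad\text{that is,}\qquad\dot U_{i,H(F)}+\dot V_{i,F}+\delta\dot W_{k,F}\,\varepsilon_{i,F}=-g_{k,F}. \tag{10}$$

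If $k=x_{i,F}$, the two terms containing $\eta_F$ are absent or cancel, and (10) holds. The only other case is $i=i_F$ and $k=k_F$. There the left side of the second identity is $-g_{k_F-1,F}-\eta_F\varepsilon_{i_F,F}=-g_{k_F,F}$. This proves (10).

By (8) and (10), the field

$$\mathcal D=\partial_\theta+\sigma_*^{-1}\sum_{r\le r_0}\rho^r\,\mathcal V^{(r)}$$

annihilates all the revealed variables. It is singular where some $\varepsilon^{(r)}_{i_F,F}$ vanishes, so we need a cutoff. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Set

$$\chi=\prod_{r\le r_0}\ \prod_{F\text{ jump cell}}\chi_0\big(\varepsilon^{(r)}_{i_F,F}/u_r\big),\qquad h_r=\mathbb E\big[(U+V)^{-2}\mathbf 1_{|U+V|\ge u_r}\big],$$

with the following thresholds $u_r$.

*Case $\gamma=1$.* Take $u_r=\rho^r/(3v_0)$. Then $\chi=1$ and $\mathcal D\chi=0$ almost surely, and $h_r\le v_0^2$.

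*Case $\gamma=2$.* Take $u_r=c_2\rho^r/J$ with $c_2=(1-\rho)/(4C_0)$. Then $h_r\le1/u_r$ and $\mathbb P(|U+V|\le2u_r)\le2u_r$. A union bound gives $\mathbb P(\chi\ne1)\le1/2$. Moreover $|\mathcal D\varepsilon^{(r)}_{i_F,F}|\le C\rho^rk_F$, so Minkowski's inequality gives

$$\|\mathcal D\chi\|_2\le C\sum_r\sum_F\rho^rk_F\,u_r^{-1/2}\le CJ^{3/2}\le C\sqrt N\,J.$$

In both cases, therefore,

$$\mathbb E\chi^2\ge\frac12,\qquad\|\mathcal D\chi\|_2\le C\sqrt{NJ^\gamma},\qquad h_r\le C\rho^{-r}J^{\gamma-1}. \tag{11}$$

#### 4.2.5. Bound on the score

For each variable, let $\ell(\cdot)$ denote the logarithmic derivative of its own density. Then

$$S=\ell(\theta)+\sigma_*^{-1}\sum_{r\le r_0}\rho^rS^{(r)},\qquad\|\ell(\theta)\|_2=\pi/a.$$

Computing the divergence in a given layer gives $S^{(r)}=S_1+S_2+S_3+S_4$, with

$$S_1=-\sum_{i,H}x_{i,H}\,\ell(U_{i,H}),\qquad S_2=\sum_{i,F}\big(x_{i,H(F)}-g_{x_{i,F},F}\big)\,\ell(V_{i,F}),$$

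$$S_3=\sum_{F\text{ jump cell}}\eta_F\sum_{i:\,x_{i,F}=k_F}\big(1+\varepsilon_{i,F}\,\ell(V_{i,F})\big),$$

$$S_4=\sum_{F\text{ jump cell}}\frac1{\varepsilon_{i_F,F}}\Big\{g_{k_F,F}-\delta^{-1}(g_{k_F,F}-g_{k_F-1,F})\,\ell(W_{k_F,F})\Big\}.$$

In $S_3$ and $S_4$, replace $1/\varepsilon_{i_F,F}$ by $\mathbf 1_{|\varepsilon_{i_F,F}|\ge u_r}/\varepsilon_{i_F,F}$. This does not change $\chi S$. We bound the sums so modified.

- The terms of $S_1$ are independent and centered. So are those of $S_2$, given $W$. Since $|g_{k,F}-k|\le2\delta k$ and $\delta^2=1/N$, we get $\mathbb ES_1^2+\mathbb ES_2^2\le C\mathcal I$.

- In $S_3$, the index $i$ is never $i_F$, because $x_{i_F,F}=k_F-1$. Condition on $U$, $W$ and all the $V_{i_F,F}$. The $\eta_F$ are then fixed. The factors $1+\varepsilon_{i,F}\ell(V_{i,F})$ are independent, and they are centered because $\mathbb E\ell(V)=0$ and $\mathbb E[V\ell(V)]=-1$. So the terms of $S_3$ are orthogonal. Each factor has a bounded second moment and is independent of its $\eta_F$, and $\mathbb E\eta_F^2\le Ck_F^2h_r$. Hence $\mathbb ES_3^2\le CN\mathcal Jh_r$.

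- In $S_4$, the braces are independent of each other and of $(U,V)$. They are centered, by integration by parts in $W_{k_F,F}$, and their second moments are at most $Ck_F^2\delta^{-2}$. Hence $\mathbb ES_4^2\le CN\mathcal Jh_r$.

By (9) and (11), $\|\chi S^{(r)}\|_2\le C\rho^{-r/2}\sqrt{NJ^\gamma}$. Summing over the layers gives, uniformly in $r_0$,

$$\|\chi S+2\mathcal D\chi\|_2\le\pi/a+C\sqrt{NJ^\gamma}.$$

Our choice of $m$ ensures that $NJ^\gamma=N^{1+\gamma}m^{-\gamma}\le m^{2s}$. So Lemma 3 bounds the conditional Bayes risk of $\theta_I$ from below by $cm^{-2s}$ on the event (9), which has probability at least $1/2$.

By (7), the minimax risk is at least $cm^{-2s}\ge cN^{-2s(1+\gamma)/(2s+\gamma)}$. The exponent is $4s/(2s+1)$ for $\gamma=1$, and $3s/(s+1)$ for $\gamma=2$. $\square$

### 4.3. Proof of Theorem 2(b)

Let $M=\lceil2\log N/\log\log N\rceil$. By the Poisson tail bound, $\mathbb P(X_1(1)>M)\le(\mu_j+\lambda_+)^M/M!=N^{-2+o(1)}$. So, for large $N$, the event $\{\max_iX_i(1)\le M\}$ has probability at least $1/2$.

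Take $b_l=0$ for $l\ne j$, and

$$b\equiv\theta,\qquad\sigma(t,\mathbf x)=\sigma_+\min(x_j/M,1),\qquad\varepsilon_i\equiv\xi_i\sim\mathcal N(0,1),$$

where $\theta/L$ has density $p_0$. On the above event,

$$Y_i(t)=X_i(t)\,(\theta+\sigma_+\xi_i/M)\qquad\text{for all } i,t.$$

Apply Lemma 3 with $y_i=\theta+\sigma_+\xi_i/M$, $\dot\xi_i=-M/\sigma_+$ and $\chi=1$. Since $\|\widetilde b-b\|^2\ge(\int_0^1\widetilde b-\theta)^2$, we obtain

$$\mathcal R_N^G\ge\frac12\Big(\frac{\pi^2}{L^2}+\frac{NM^2}{\sigma_+^2}\Big)^{-1}.\qquad\square$$

### 4.4. Proof of Corollary 1

*Case $s\le1/2$.* The upper bound is Theorem 1(a). The lower bound follows from $W(1/2,L)\subset W(s,L)$ and from Theorem 2(a) with regularity $1/2$.

*Case $s>1/2$ and $\sigma_->0$.* In Theorem 1(b), take $m=\lceil N^{2/(2s+1)}\rceil$ for $\widehat b$, and $m=\lceil N^{3/(2s+2)}\rceil$ for $\widehat b^{\,G}$. The resulting bounds match Theorem 2(a).

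*Case $s>1/2$ and $\sigma_-=0$.* Let $s'=\min(s,3/4)$ and $\alpha=(2s'-1)/(8(2s'+1))$. Apply Theorem 1(c) with regularity $s'$, and with

$$m=\lceil N^{2/(2s'+1)}\rceil,\qquad M=\lfloor\alpha\log N/\log\log N\rfloor.$$

Since $\pi_M\ge c^M/M!$, we have $\Lambda\le N^{\alpha+o(1)}$. Also $m^{-2s'}+m/N^2\le CN^{-1-8\alpha}$. The risk is therefore at most $N^{-1-4\alpha+o(1)}+C/(NM^2)$, which matches Theorem 2(b). $\square$
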